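# Kalman filter training with isotropic process noise is an average of replayed gradient steps

Claude

*Autonomous unpublished manuscript*

Abstract— **Kalman filter training is commonly held to need persistent excitation, a bounded covariance matrix, or a modification such as a dead zone. We study the unmodified extended Kalman filter whose initial and process noise covariances are multiples of the identity. For any network and any data, its estimate is exactly the mean of a normalized gradient algorithm that replays the linearized samples along a random walk. For models linear in the weights, the two algorithms have the same worst case, over sample orders, run lengths and tunings, for every convex function of the weights. For networks piecewise affine in the trained weights, such as ReLU networks with a trained hidden layer and a fixed output layer, the weights stay bounded on any finite set of inputs with bounded targets. The bound holds from any initial point and is uniform in the order and the tuning, but it can be very large. For smooth networks with all layers trained in epochs on a finite set, we prove exponential convergence when the Jacobian has full row rank and varies slowly enough. No result assumes a bound on the covariance.**

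## I. Introduction

The extended Kalman filter is a standard way to train feedforward [21] and recurrent [17] networks, and it usually needs far fewer steps than backpropagation. To keep its gain from dying out, a multiple of the identity is added to the covariance at each step. The covariance then grows without limit in directions that the data do not excite [4]. The filter is also regarded as sensitive to noise [16], and Rubio and Yu [20] introduced a dead zone for this reason. Two questions lie behind their paper. Is Kalman training stable when hidden weights are updated? Is it really less robust than gradient training?

Earlier analyses mostly exclude the growth of the covariance. [19] and [2] assume that it is bounded, and [7] controls it by an excitation condition. [24] treats generalized linear models without process noise, and [18] treats time-invariant linear systems. In [20], an update requires a rank-one matrix to dominate the positive definite process noise covariance, which is impossible with two or more weights. The alternative offered there lets the process noise decay. [25] combines a dead zone with an adapted measurement variance. In both papers the width of the zone is set by a bound on the Taylor remainder.

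Two classical theorems need no excitation. Successive projections onto finitely many hyperplanes stay bounded in any order [1], [14], as in the perceptron cycling theorem [3]. Weighted least squares solutions of a fixed system are bounded uniformly in the weights [22]. These correspond to the two extremes of infinite and zero process noise. We know of no such theorem between the extremes, where the filter is actually used.

In this paper we show that, with isotropic process noise, the Kalman estimate is an average of gradient runs over the stored linearized samples (Theorem 1). Random walk formulas for Gaussian fields are well known [12], [9], and replay has been proposed as a way to enrich the delta rule [11]. What matters here is that the weights of the average are probabilities and that each term is a true gradient run. Convex bounds on gradient training therefore pass to the Kalman filter with no loss (Theorem 2).

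This gives a cycling theorem for the filter (Theorem 3), and global boundedness for piecewise affine networks on finite input sets (Theorem 4). A separate argument covers smooth networks with a slowly varying, full-rank Jacobian (Theorem 5). Examples show the limits of the results.

## II. Recurrent neural networks and Kalman filter training

The identifier of [20] for a plant with state $x(k)$ and input $u(k)$ is

$$\hat x(k+1)=A\hat x(k)+V_1\sigma[W_1x(k)]+V_2\phi[W_2x(k)]u(k), \tag{1}$$

where $A=\mathrm{diag}(a_i)$ and $|a_i|<1$. Each state component has its own filter. For component $i$, the input is $\xi_k=(x(k),u(k))$, the target is $y_k=x_i(k+1)-a_ix_i(k)$, and the model is

$$F(\theta,\xi)=v_1^T\sigma[W_1x]+v_2^T\phi[W_2x]u. \tag{2}$$

The vector $\theta\in\mathbb R^d$ collects the trained weights. From now on $F$ may be any scalar model.

Let $e_k=y_k-F(\hat\theta_{k-1},\xi_k)$, and let $B_k$ be the gradient of $F(\cdot,\xi_k)$ at $\hat\theta_{k-1}$. Starting from $\hat\theta_0$ and $\bar P_0=0$, the extended Kalman filter is

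$$\begin{aligned}
P_k&=\bar P_{k-1}+q_kI, & R_k&=r_k+B_k^TP_kB_k,\\
\hat\theta_k&=\hat\theta_{k-1}+P_kB_ke_k/R_k, & \bar P_k&=P_k-P_kB_kB_k^TP_k/R_k .
\end{aligned} \tag{3}$$

The initial covariance is $q_1I$. We call the positive numbers $q_k,r_k$ the *tuning*. Our arguments concern one realized run, so the tuning and the order of the samples may depend on the data. The identification error $\epsilon=\hat x_i-x_i$ obeys $\epsilon(k+1)=a_i\epsilon(k)-e_k$, so bounds on $e_k$ carry over to it.

Define

$$z_k=e_k+B_k^T\hat\theta_{k-1},\qquad t_k=q_1+\dots+q_k. \tag{4}$$

Then (3) is the linear Kalman filter for the *linearized samples* $(B_k,z_k)$, and $0<\bar P_k\le P_k\le t_kI$ for $k\ge1$. We write $|x|_P^2=x^TP^{-1}x$.

*Remark 1:* Covariances $q_kQ$ with one fixed $Q>0$ reduce to (3) by a change of coordinates. Forgetting, in the form $P_k=\lambda_k^{-1}\bar P_{k-1}+q_kI$, reduces to (3) on multiplying $P_k,q_k,r_k$ by $\lambda_1\cdots\lambda_k$. The finite-time bounds below extend by continuity to $q_k=0$, $k\ge2$.

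## III. Kalman filter as an average of gradient steps

We start from the classical least squares form of the filter [8]. With $\theta_0=\hat\theta_0$, put

$$\mathcal J_N(\theta_1,\dots,\theta_N)=\sum_{k=1}^N\left[\frac{|\theta_k-\theta_{k-1}|^2}{q_k}+\frac{(z_k-B_k^T\theta_k)^2}{r_k}\right]. \tag{5}$$

*Lemma 1:* For every $\theta_N$,

$$\min_{\theta_1,\dots,\theta_{N-1}}\mathcal J_N=\sum_{k=1}^N\frac{e_k^2}{R_k}+|\theta_N-\hat\theta_N|_{\bar P_N}^2 . \tag{6}$$

In particular, the minimizer of $\mathcal J_N$ ends at $\hat\theta_N$.

*Proof:* We have $\bar P_k^{-1}=P_k^{-1}+B_kB_k^T/r_k$. Completing the square gives

$$|\theta-\hat\theta_{k-1}|_{P_k}^2+\frac{(z_k-B_k^T\theta)^2}{r_k}=|\theta-\hat\theta_k|_{\bar P_k}^2+\frac{e_k^2}{R_k}. \tag{7}$$

Also $\min_w\{|w-a|_P^2+|\theta-w|^2/q\}=|\theta-a|_{P+qI}^2$. These identities give (6) by induction. ■

Fix $N$. Let $\mu_k=(q_k^{-1}+q_{k+1}^{-1})^{-1}$ for $k<N$, and let $\mu_N=q_N$. The normalized gradient step on sample $k$ is

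$$T_k(\theta)=\theta+\frac{\mu_k}{r_k+\mu_k|B_k|^2}\,B_k(z_k-B_k^T\theta). \tag{8}$$

Let $X_0=N,X_1,X_2,\dots$ be the random walk that moves from $k$ to $k-1$ with probability $\mu_k/q_k$, and to $k+1$ otherwise. From $N$ it always moves down. Let $\tau$ be the first time it reaches $0$.

*Theorem 1:* For any network, data and tuning,

$$\hat\theta_N=E\left\{T_{X_0}\circ T_{X_1}\circ\dots\circ T_{X_{\tau-1}}(\hat\theta_0)\right\}. \tag{9}$$

The expectation is over the walk only. Sample $k$ is used $t_k/\mu_k$ times on average. If all $q_k$ are equal, then $E\{\tau\}=N^2$.

*Proof:* Away from $0$ and $N$, the sequence $t_{X_j}$, with $t_0=0$, has zero drift. Hence the walk started at $k-1$ reaches $0$ before $k$ with probability $q_k/t_k$. So each visit to $k$ is the last with probability $\mu_k/t_k$. The walk must visit $k$, and the mean number of visits is $t_k/\mu_k$. For equal $q_k$, the total is $\sum_{k<N}2k+N=N^2$.

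Let $\theta_1,\dots,\theta_N$ minimize (5). Setting the gradient in $\theta_k$ to zero gives

$$\theta_k+\frac{\mu_k}{r_k}B_k(B_k^T\theta_k-z_k)=\frac{\mu_k}{q_k}\theta_{k-1}+\Big(1-\frac{\mu_k}{q_k}\Big)\theta_{k+1}, \tag{10}$$

where the last term is absent for $k=N$. The affine map on the left is the inverse of $T_k$. Affine maps commute with averages, so

$$\theta_k=E\{T_k(\theta_{X_{j+1}})\mid X_j=k\}.$$

We iterate this identity using the Markov property. With $s=\min(j,\tau)$,

$$\theta_N=E\{T_{X_0}\circ\dots\circ T_{X_{s-1}}(\theta_{X_s})\}.$$

Each $T_k$ is nonexpansive, so the vector in braces has norm at most $\max_k|\theta_k|+\tau\max_k|T_k(0)|$. This is integrable. Letting $j\to\infty$ and using Lemma 1 gives (9). ■

Now fix $\hat\theta_0$ and any set $\mathcal D$ of linear samples $(B,z)$. Let $\mathcal K$ be the set of Kalman estimates obtained from all finite sequences in $\mathcal D$ and all tunings. Let $\mathcal G$ be the set of points obtained from finite sequences of steps

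$$\theta\mapsto\theta+\gamma\,B(z-B^T\theta)/|B|^2,\qquad (B,z)\in\mathcal D,\quad 0\le\gamma\le1. \tag{11}$$

Let $\mathcal P$ be the subset obtained with $\gamma=1$, that is, by orthogonal projections. The empty sequence is allowed, and a step with $B=0$ does nothing.

*Theorem 2:* The three sets have the same closed convex hull:

$$\overline{\mathrm{conv}}\,\mathcal K=\overline{\mathrm{conv}}\,\mathcal G=\overline{\mathrm{conv}}\,\mathcal P. \tag{12}$$

Hence every convex function $\mathbb R^d\to\mathbb R$ has the same supremum over each of them. If $\mathcal D$ contains a sample with $B=0$, this remains true when $\mathcal K$ is restricted to any one constant tuning.

*Proof:* Each $T_k$ has the form (11), so Theorem 1 gives $\mathcal K\subset\overline{\mathrm{conv}}\,\mathcal G$. A step (11) is a convex combination of the identity and a projection. Both are affine, so $\mathcal G\subset\mathrm{conv}\,\mathcal P$.

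Append a sample with $B\ne0$ to a Kalman run, and let its $q_k\to\infty$. The gain tends to $B/|B|^2$, so the update tends to the projection. By induction on the length, $\mathcal P\subset\overline{\mathcal K}$. With constant tuning, many preceding samples with $B=0$ have the same effect as a large $q_k$. ■

*Remark 2:* The convex function can be any norm of the weight error, or the absolute prediction error at any input. By these measures, a growing covariance cannot produce a larger error than normalized gradient training can. It can reach a given error sooner, as Example 1 shows.

## IV. Stability analysis

Fix any reference vector $\theta^*$, and put $\tilde\theta_k=\hat\theta_k-\theta^*$ and $\zeta_k=z_k-B_k^T\theta^*$. For a nonlinear network, $\zeta_k$ includes the Taylor remainder. The next lemma uses the usual Lyapunov function [7], [20]. Multiplying it by $t_k$ removes the need for a bound on $P_k$.

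*Lemma 2:* For any data and tuning,

$$|\tilde\theta_N|^2+\sum_{k=1}^N\frac{t_ke_k^2}{R_k}\le|\tilde\theta_0|^2+\sum_{k=1}^N\frac{t_k\zeta_k^2}{r_k},\qquad \frac{R_k}{t_k}\le\frac{r_k}{q_1}+|B_k|^2 . \tag{13}$$

*Proof:* Let $U_k=t_k|\tilde\theta_k|_{\bar P_k}^2$ and $U_0=|\tilde\theta_0|^2$. For $k\ge2$, the bound $\bar P_{k-1}\le t_{k-1}I$ gives $P_k\ge(t_k/t_{k-1})\bar P_{k-1}$. Hence $t_k|\tilde\theta_{k-1}|_{P_k}^2\le U_{k-1}$, and this also holds for $k=1$. By (7) at $\theta^*$,

$$U_k+t_ke_k^2/R_k\le U_{k-1}+t_k\zeta_k^2/r_k .$$

Sum over $k$ and use $U_N\ge|\tilde\theta_N|^2$. The second claim follows from $P_k\le t_kI$ and $t_k\ge q_1$. ■

*Remark 3:* Suppose that $|\zeta_k|\le\bar\zeta$, as is assumed in [20]. Discard samples with $|e_k|\le\bar\zeta$. For the others fix $r>0$ and take

$$r_k=\max\{r,\ \bar\zeta B_k^TP_kB_k/(|e_k|-\bar\zeta)\},$$

a rule of the kind used in set-membership filtering [15]. Then $\bar\zeta/r_k\le|e_k|/R_k$ and $R_k\le(r+B_k^TP_kB_k)|e_k|/(|e_k|-\bar\zeta)$. So (13) gives

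$$|\tilde\theta_N|^2+\sum_{k\le N}\frac{(|e_k|-\bar\zeta)^2}{r/q_1+|B_k|^2}\le|\tilde\theta_0|^2 .$$

The weights are bounded for every level of process noise. For bounded regressors, $\limsup|e_k|\le\bar\zeta$.

On a finite set of regressors no dead zone is needed. We use the following known facts about projections [13], [1], [14], and include a proof for the constants. For a finite set of unit vectors, let $p$ be its rank. Let $\eta\in(0,1]$ be the smallest nonzero distance from one of the vectors to the span of a subset.

*Lemma 3:* Let all normals $b$ be taken from this set.

(a) Let $M$ be a product of matrices $I-bb^T$ whose normals span a space $E$ of dimension $l\ge1$. Then $M$ fixes $E^\perp$, preserves $E$, and $\|M|_E\|^2\le1-\eta^{2(l-1)}$.

(b) Any point obtained from $0$ by successive projections onto hyperplanes $b^T\theta=s$, $|s|\le1$, has norm at most $3^p\eta^{-p(p-1)}$.

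*Proof:* (a) Only the norm bound needs proof, and it is clear for $l=1$. For $l>1$, let $M'$ be the longest initial part of the product, in order of application, whose normals do not span $E$. They span a space $E'$ of dimension $l-1$. The next normal $b$ is at distance at least $\eta$ from $E'$. So a unit vector $v\in E$ orthogonal to $b$ has a component of norm at least $\eta$ in $E'$. By induction,

$$|M'^Tv|^2\le1-\eta^{2(l-2)}\eta^2 .$$

This bounds the squared norm of $(I-bb^T)M'$ on $E$. Later factors do not increase it.

(b) Let $G_l$ be the supremum of the norm over sequences whose normals have rank at most $l$, so that $G_0=0$. Cut a sequence of rank $l$ into consecutive shortest blocks of rank $l$ and a final block of smaller rank. On the span of the normals, each complete block acts as $\theta\mapsto M\theta+w$, with $\|M\|\le1-\eta^{2(l-1)}/2$ and $|w|\le G_{l-1}+1$. The final block adds at most $G_{l-1}$ to the norm. Summing the geometric series gives

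$$G_l+1\le3\eta^{-2(l-1)}(G_{l-1}+1),$$

and the bound follows. ■

*Theorem 3:* Suppose that all $B_k$ belong to a finite set whose nonzero elements have norms in $[\beta_-,\beta]$. Define $p,\eta$ from the directions of these elements, and put $G=3^p\eta^{-p(p-1)}/\beta_-$. Then the following hold for every order and tuning.

(a) For every $N$,

$$|\tilde\theta_N|\le|\tilde\theta_0|+G\max_{k\le N}|\zeta_k|. \tag{14}$$

(b) If $|\zeta_k|\le\bar\zeta$ and $r_k$ is bounded, then $\limsup|e_k|\le(1+\beta G)\bar\zeta$.

(c) If all $\zeta_k=0$, then $\hat\theta_N$ converges.

*Proof:* Keep the realized $B_k,q_k,r_k$ fixed. By linearity $\tilde\theta_k=\alpha_k+\nu_k$. Here $\alpha_k$ is the filter started at $\tilde\theta_0$ with zero targets, and $\nu_k$ is the filter started at $0$ with targets $\zeta_k$.

(a) Lemma 2 gives $|\alpha_N|\le|\tilde\theta_0|$. Theorem 2 and Lemma 3(b) give $|\nu_N|\le G\max_{k\le N}|\zeta_k|$.

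(b) We have $e_k=\zeta_k-B_k^T\nu_{k-1}-B_k^T\alpha_{k-1}$. The last term is square summable by Lemma 2.

(c) Translate so that $\theta^*=0$. By Lemma 2,

$$\varepsilon_N^2:=\sum_{k>N}t_ke_k^2/R_k\to0.$$

For $N'>N$, let $\theta_1,\dots,\theta_{N'}$ minimize $\mathcal J_{N'}$, and put $w=\theta_N$. Lemma 1 at times $N'$ and $N$ gives

$$\sum_{k\le N'}\frac{e_k^2}{R_k}\ge\mathcal J_N(\theta_1,\dots,\theta_N)\ge\sum_{k\le N}\frac{e_k^2}{R_k}+\frac{|w-\hat\theta_N|^2}{t_N}.$$

Thus $|w-\hat\theta_N|\le\varepsilon_N$. The vectors $\theta_{N+1},\dots,\theta_{N'}$ minimize the remaining terms of (5) with $w$ fixed. So $\hat\theta_{N'}$ is also the output of a fresh filter started at $w$ and run on the remaining linearized samples.

Put $K=4\eta^{-2(p-1)}$. Let $M$ be a product as in Lemma 3(a), and let $w_E$ be the component of $w$ in $E$. Then

$$|w-Mw|^2\le4|w_E|^2\le K(|w|^2-|Mw|^2),$$

an inequality of the type studied in [10]. The inequality between the outer terms confines $Mw$ to a closed convex set that does not depend on $M$. By Theorem 2,

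$$|w-\hat\theta_{N'}|^2\le K(|w|^2-|\hat\theta_{N'}|^2). \tag{15}$$

In particular $|\hat\theta_{N'}|\le|\hat\theta_N|+\varepsilon_N$ for all $N'>N$, so the norms converge. The right side of (15) therefore tends to zero, uniformly in $N'>N$. Hence $\hat\theta_N$ is a Cauchy sequence. ■

*Remark 4:* For a bounded set of regressors, a finite $G$ valid in (14) for all orders and tunings exists if and only if the nonzero regressors have finitely many directions and norms bounded away from zero. The proof of (a) uses only these properties. Conversely, one projection from $0$ reaches norm $\bar\zeta/|B|$. Alternating projections onto $B^T\theta=\bar\zeta$ and $B'^T\theta=-\bar\zeta$ approach their intersection, which is arbitrarily far away when the directions are distinct but close. Theorem 2 transfers both examples to the filter. This is the familiar drift behind bursting [23].

We now turn to hidden weights. Call $F$ *piecewise affine* if, for each $\xi$, it is continuous in $\theta$ and agrees at every $\theta$ with a member of a finite set $\mathcal A(\xi)$ of affine functions. The algorithm takes $B_k=\nabla\ell_k$, where $\ell_k\in\mathcal A(\xi_k)$ agrees with $F$ at $\hat\theta_{k-1}$. Any such choice is allowed at a kink.

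The model (2) is piecewise affine when its activations are ReLU, leaky ReLU or saturation, $W_1,W_2$ are trained, and $v_1,v_2$ are fixed. For ReLU units this fixes only the signs of the output weights, since their sizes can be absorbed into the hidden weights. The definition also covers deep networks with these activations in which the first layer and all biases are trained.

*Theorem 4:* Let $F$ be piecewise affine, and let the inputs $\xi_k$ belong to a finite set. Let $G,\beta$ be the constants of Theorem 3 for the gradients of all the affine pieces, and let $\bar\ell=\max|\ell(0)|$ over these pieces. Then the following hold for every order and tuning.

(a) If $|y_k|\le\bar y$, then for every $\hat\theta_0$ and every $N$,

$$|\hat\theta_N|\le|\hat\theta_0|+G(\bar y+\bar\ell). \tag{16}$$

The output and identification errors are therefore bounded.

(b) Every $\theta^*$ has a radius $\rho>0$, independent of order and tuning, with the following property. Suppose that $|y_k-F(\theta^*,\xi_k)|\le\bar\zeta$ for all $k$, and that $|\tilde\theta_0|+G\bar\zeta<\rho$. Then $|\tilde\theta_N|\le|\tilde\theta_0|+G\bar\zeta$ for all $N$. If $r_k$ is bounded, then $\limsup|e_k|\le(1+\beta G)\bar\zeta$. If $\bar\zeta=0$, the weights converge.

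*Proof:* By (4), $z_k=y_k-\ell_k(0)$, and so $\zeta_k=y_k-\ell_k(\theta^*)$. Part (a) is (14) with $\theta^*=0$.

For (b), a piece that differs from $F(\cdot,\xi)$ at $\theta^*$ differs from it near $\theta^*$. There are finitely many pieces and inputs, so one radius $\rho$ serves for all. Hence $|\tilde\theta_{k-1}|<\rho$ implies $\ell_k(\theta^*)=F(\theta^*,\xi_k)$, and so $|\zeta_k|\le\bar\zeta$. Induction with (14) keeps all estimates in this ball. The remaining claims follow from Theorem 3. ■

*Remark 5:* Part (a) assumes nothing about the Taylor remainder, excitation, or how well the network fits the plant. It covers repeated passes over recorded data, and online identification from bounded quantized signals. It does not assert convergence to a best fit.

When all layers are trained, such a bound can fail (Example 4). The next result adapts the lazy training argument of [5] to a covariance that may grow without limit. For training pairs $(\xi^i,y^i)$, $i=1,\dots,n$, let $Z(\theta)$ be the vector of residuals $F(\theta,\xi^i)-y^i$, and let $J(\theta)$ be its Jacobian.

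*Theorem 5:* On the closed ball of radius $\rho$ about $\hat\theta_0$, suppose that $J$ is $L$-Lipschitz and that $0<\lambda I\le JJ^T\le\beta^2I$. Suppose that each step uses one of the pairs, and that every pair is used in every $H$ consecutive steps. Let $r_k=r$, and let $q_k=q$ for $k\ge2$. There are constants $C$ and $c\in(0,1)$, depending only on $n,H,\lambda,\beta,q_1,q,r$, such that if

$$C|Z(\hat\theta_0)|\le\min\{\rho,1/L\}, \tag{17}$$

then $|Z(\hat\theta_k)|\le C(1-c)^k|Z(\hat\theta_0)|$ and the weights converge.

*Proof:* Let $Z_k,J_k$ be the values at $\hat\theta_{k-1}$, and put

$$S_k=J_kP_kJ_k^T,\quad \bar S_k=J_k\bar P_kJ_k^T,\quad g_k=|Z_k|_{S_k},\quad \Delta_k=\hat\theta_k-\hat\theta_{k-1}.$$

If pair $i$ is used, the passage from $(Z_k,S_k)$ to $(Z_k+J_k\Delta_k,\bar S_k)$ is a Kalman correction in $\mathbb R^n$ that measures coordinate $i$ with target zero. Identity (7) at the origin, together with $|P_kB_k|^2\le t_kR_k$, gives

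$$|Z_k+J_k\Delta_k|_{\bar S_k}^2+e_k^2/R_k=g_k^2,\qquad |\Delta_k|^2\le t_kg_k^2. \tag{18}$$

Define $\Lambda$, $c$ and $\varepsilon$ by

$$\Lambda=\sqrt n\,[\sqrt r+\beta\sqrt{q_1}+H(1+\beta\sqrt q)],\qquad 1-2c=\Big(1+\frac{q\lambda}{2\Lambda^2}\Big)^{-1/2},$$

$$\varepsilon=\min\{1,\ q\lambda/(4\Lambda),\ 2c\sqrt{q\lambda}\}.$$

We prove by induction that $\hat\theta_{k-1}$ lies in the ball and that $g_k\le(1-c)^{k-1}g_1$. Assume this up to $k$. We have $g_1\le|Z_1|/\sqrt{q_1\lambda}$, and $t_j$ grows linearly. So, for $C$ large enough and independent of $k$, (17) and (18) give $\sum_{j\le k}|\Delta_j|\le\rho$ and $Lt_jg_j\le\varepsilon$ for $j\le k$. Thus $\hat\theta_k$ lies in the ball, and for $j\le k$,

$$\|(J_{j+1}-J_j)\bar P_j^{1/2}\|\le\varepsilon,\qquad |Z_{j+1}-Z_j-J_j\Delta_j|\le\varepsilon g_j/2. \tag{19}$$

It follows that $(S_{j+1})_{ii}^{1/2}\le(\bar S_j)_{ii}^{1/2}+1+\beta\sqrt q$. A correction increases no diagonal entry, and it brings entry $i$ below $r$ when pair $i$ is used. Hence $\mathrm{tr}\,S_j\le\Lambda^2$ for $j\le k+1$. By (19),

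$$S_{k+1}\ge\bar S_k+(q\lambda-2\Lambda\varepsilon)I\ge(1-2c)^{-2}\bar S_k .$$

Also $S_{k+1}\ge q\lambda I$. From (18) and (19),

$$g_{k+1}\le(1-2c)g_k+\frac{\varepsilon g_k}{2\sqrt{q\lambda}}\le(1-c)g_k .$$

This closes the induction. Finally $|Z_k|\le\Lambda g_k$, and $\sum|\Delta_k|<\infty$ by (18). ■

*Remark 6:* The constants do not depend on the number of weights. Take $F=m^{-1/2}\sum_{j\le m}v_j\tanh(w_j^T\xi)$ with both layers trained, starting from independent uniform signs $v_j$ and standard Gaussian vectors $w_j$. Let the inputs be nonzero and distinct up to sign.

The functions $w\mapsto\tanh(w^T\xi^i)$ are linearly independent, since on a generic line their poles nearest the origin are distinct. By the law of large numbers, the output-layer part of $JJ^T$ tends to a positive definite matrix. The initial gradients are bounded, and $Z(\hat\theta_0)$ is bounded in probability. The Hessians are block diagonal, so $L=O(m^{-1/2})$ on each ball of fixed radius. For fixed data, tuning and $H$, Theorem 5 therefore applies with probability tending to one as $m\to\infty$.

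## V. Examples

*Example 1 (speed and drift):* Take $d=1$, $B_k=b>0$, $z_k=z$ and constant tuning. Define $\omega$ by $2\sinh(\omega/2)=b\sqrt{q/r}$. Solving (10) gives

$$\hat\theta_N-\frac zb=\Big(\hat\theta_0-\frac zb\Big)\frac{\cosh(\omega/2)}{\cosh((N+\frac12)\omega)} .$$

For $N$ gradient steps with $\mu=q$, the factor is $(1+qb^2/r)^{-N}$. When $b$ is small, the two time constants are about $1/\omega$ and $1/\omega^2$, in agreement with $E\{\tau\}=N^2$.

Now let $z=\bar\zeta$ be pure noise, with $\hat\theta_0=\theta^*=0$ and $b=\sqrt{r/q}/N$. Then $\hat\theta_N\sim(1-1/\cosh1)\,\bar\zeta N\sqrt{q/r}$, which attains the order of (13). The same replay produces both the fast convergence and the fast drift.

*Example 2 (a small constant):* Let the regressors be unit vectors $b_1,\dots,b_n$ with $\sum_{j\ne i}|b_i^Tb_j|\le\kappa<1$ for each $i$. Projecting $\sum a_jb_j$ onto $b_i^T\theta=s$ replaces $a_i$ by $s-\sum_{j\ne i}a_jb_i^Tb_j$. For $|s|\le\bar\zeta$, this preserves the bounds $|a_j|\le\bar\zeta/(1-\kappa)$. By Theorem 2, the noise response $\nu_k$ lies in the same convex set. Theorem 3(b) then improves to $\limsup|e_k|\le2\bar\zeta/(1-\kappa)$, in any dimension.

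*Example 3 (changing the shape of the process noise):* Take zero targets and $\hat\theta_0=(1,0)$. Alternate the regressors $(1,0)$ and $(0,1)$, with respective process noise covariances

$$q_k\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad q_k\begin{pmatrix}5&-2\\-2&1\end{pmatrix}.$$

If $q_k$ grows fast enough, any given number of estimates is arbitrarily close to $(0,-2),(-4,0),(0,8),\dots$. So (14) fails even without noise, and the fixed shape in Remark 1 is needed.

*Example 4 (both layers trained):* Let $F=v\max(0,w\xi)$, with inputs $\pm1$, targets in $\{0,1\}$ and any constant tuning. Start from $v=w=a>0$. By symmetry the two weights stay equal. The input $1$ changes $a$ to $a+\gamma(y-a^2)/(2a)$, where $\gamma=B^TPB/R\in(0,1)$. The input $-1$ has $B=0$, and repeating it beforehand makes $\gamma\ge1/2$. Targets $0$ then drive $a$ toward zero, and one target $1$ raises it to at least $1/(4a)$. Repeating this with longer phases makes the weights unbounded.

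## VI. Conclusions

With isotropic process noise, Kalman filter training is an average of normalized gradient runs over its linearized samples. For linear models the two methods have the same worst case under every convex criterion on the weights. For piecewise affine networks on finite input sets with bounded targets, the filter is bounded without a dead zone, excitation or a covariance bound.

The general constant $G$ is very large, although Theorem 2 transfers any better convex bound known for projections. With all layers trained, we have proved convergence only under the conditions of Theorem 5. Whether the weights stay bounded from every initial point when the samples are presented cyclically is left open.
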